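# The role of resonance in saddle-point dynamics: exact conditions for sampled and self-triggered implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the projected saddle-point dynamics of a convex-concave function can be run from samples taken at a bounded rate. For synchronous periodic samples, this asks when the Arrow–Hurwicz iteration (gradient descent-ascent) works with a constant stepsize. If the Hessian is locally Lipschitz, the answer depends only on two derivatives at one saddle point. Call the point resonant if the linearized dynamics has a nonconstant periodic solution. Without projections, this means that the Jacobian has a nonzero imaginary eigenvalue. We show that a nonresonant saddle point is stable under fast enough sampling, even asynchronous and delayed, and that its existence makes all executions from a given bounded set converge. A resonant saddle point is unstable under every fast enough synchronous triggering law with a positive minimum inter-event time. We assume no strict convexity, constraint qualification, strict complementarity, or error bound, and the Jacobian may be singular. The criterion fails for Hölder continuous Hessians. Finally, we give a distributed trigger that uses no problem constants, converges globally whenever the continuous dynamics does, and has a positive minimum inter-event time whenever a nonresonant saddle point exists.

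## I. Introduction

Network controllers and optimization algorithms built on saddle-point dynamics act on samples of the state. Sampling feeds energy into oscillations, and convexity-concavity alone provides no damping to absorb it. Convergence can be recovered by letting the sampling period tend to zero, but this requires an unbounded rate of communication.

This paper identifies the problems for which a bounded rate suffices. Linearization is normally inconclusive when the Jacobian has zero eigenvalues. For convex-concave functions we show that it remains conclusive, and that its conclusion extends far from the point of linearization.

#### Literature review

The discrete iteration was introduced in [2], where small constant steps are shown to reach a neighborhood of the solution under strict convexity. Exact convergence is known under nondegeneracy hypotheses, locally [3] or globally [4], [5]. Recent convergence and rate results for the continuous dynamics and its augmented versions appear in [6], [7].

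Our starting point is the work of Cherukuri, Mallada, Low, and Cortés [1]. They prove that local strong convexity-concavity makes the projected dynamics globally convergent. They also construct a self-triggered implementation with a positive minimum inter-event time. That construction is centralized, uses global constants of the problem, and covers equality constraints of full row rank with a strongly convex objective whose Hessian is bounded and Lipschitz. Event-triggered versions for linear programs are studied in [8].

Two lines of work are closest to ours. The first is the spectral analysis of gradient descent-ascent. Imaginary eigenvalues are known to destabilize the iteration [9]. Wang and Chizat [10] characterize when the Jacobian is Hurwitz. They note that zero eigenvalues leave a gap between the necessary and the sufficient conditions, and assume invertibility. In continuous time, [11] allows zero eigenvalues that come from a manifold of saddle points. The second line is the work of Holding and Lestas [12], who show that the limiting solutions of the continuous dynamics satisfy a linear equation. This describes the motions with no dissipation. Sampling calls for an estimate on the motions with little dissipation.

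Extragradient and optimistic methods [13], including adaptive ones [14], [15], converge without curvature assumptions because they modify the update. We study the unmodified dynamics, in which only the sampling times can be chosen.

#### Statement of contributions

Our main result, Corollary VI.2, states that a saddle point is stable under fast sampling at a bounded rate if and only if it is nonresonant. Nonresonance can be checked with a linear program and an eigenvalue computation (Lemma IV.1).

The first ingredient is Proposition IV.3. On any bounded set, the nonlinear dynamics satisfies the adjoint of its linearization at a saddle point, up to the square root of the dissipation. The second is a bound on the kinetic energy of perturbed trajectories. It shows that one nonresonant saddle point makes asynchronous and delayed executions converge from any bounded set (Theorem V.3). The third is the converse (Theorem VI.1), which covers arbitrary state-dependent stepsizes and weakly active constraints.

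Under strict complementarity we also find the exact stepsize threshold, again allowing singular Jacobians (Theorem VI.3). Example VI.5 shows that our smoothness assumption cannot be lowered to any Hölder class. Theorem VII.1 gives the distributed trigger.

## II. Preliminaries

### A. Notation

Inner products and norms are Euclidean. For a closed convex set $\mathcal S$, we write $\operatorname{ri}\mathcal S$, $\operatorname{proj}_{\mathcal S}$, and $\mathcal N_{\mathcal S}$ for its relative interior, projection, and normal cone. The dual of a closed convex cone $C$ is $C^*=\{v \mid \langle v,\xi\rangle\ge0 \text{ for all }\xi\in C\}$, and
$$\operatorname{dist}(v,C^*)=\max\{-\langle v,\xi\rangle \mid \xi\in C,\ \|\xi\|\le1\}.$$
A *box* is a product of compact intervals. The letter $c$ denotes positive constants that may change between lines. If $J+J^\top\succeq0$, then
$$\langle J\xi,\xi\rangle=0\ \Longrightarrow\ J^\top\xi=-J\xi. \tag{1}$$

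A *trigonometric polynomial* is a constant plus finitely many sinusoids of arbitrary real frequencies. If it lies in a closed set for $t\ge0$, it does so for all $t$. A scalar trigonometric polynomial or periodic function is constant if it is monotone, and vanishes almost everywhere if it is nonnegative with zero mean.

### B. Monotone flows

A map $G$ is *monotone* on $K$ if $\langle G(w)-G(w'),w-w'\rangle\ge0$ for all $w,w'\in K$. We use the following facts from [16, Ch. III].

**Proposition II.1** *(Flows of monotone maps):* Let $K$ be closed and convex, and let $G$ be continuous and monotone on $K$. From each $w_0\in K$, the inclusion $\dot w\in-G(w)-\mathcal N_K(w)$ has a unique locally Lipschitz solution $\Phi_t(w_0)$, $t\ge0$. Every solution of $\dot w\in-G(w)-\mathcal N_K(w)+u$ satisfies
$$\|w(t)-\Phi_t(w_0)\|\le\|w(0)-w_0\|+\int_0^t\|u\|. \tag{2}$$
In particular, $\Phi_t$ is nonexpansive. Existence and uniqueness also hold for any linear $G$.

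### C. Helices

The next fact is classical [17].

**Lemma II.2** *(Curves with stationary distances):* Let $\xi:\mathbb R_{\ge0}\to\mathbb R^N$ be continuous, with $\|\xi(t+\tau)-\xi(t)\|$ independent of $t$ for each $\tau\ge 0$. Then $\xi(t)=t\eta+\theta(t)$, where $\eta\in\mathbb R^N$ and $\theta$ is a trigonometric polynomial.

*Proof:* The map $\xi(s)\mapsto\xi(s+t)$ preserves distances, so it extends uniquely to an affine isometry of the affine hull of the curve. These isometries form a continuous semigroup. Hence $\dot\xi=W\xi+b$ with $W$ skew-symmetric, and solving this equation gives the claim. ∎

## III. Problem statement

Let $K=\mathbb R^n\times\mathbb R^p_{\ge0}\times\mathbb R^m$. We write $w=(x,y,z)=(x,\lambda)$ and let $\mathcal Y$ be the set of indices of the $y$-coordinates. Throughout, $F:K\to\mathbb R$ is convex in $x$, concave in $\lambda$, and twice differentiable with locally Lipschitz Hessian. Its set of saddle points, $\operatorname{Saddle}(F)$, is assumed nonempty.

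The map $G=(\nabla_xF,-\nabla_\lambda F)$ is monotone on $K$. The *projected saddle-point dynamics* is
$$\dot w=[-G(w)]^+_w, \tag{3}$$
where $[v]_w^+$ replaces $v_i$ by $\max\{v_i,0\}$ if $i\in\mathcal Y$ and $w_i=0$, and leaves the other entries unchanged. Its flow is the $\Phi_t$ of Proposition II.1, and its equilibria form the closed convex set $\operatorname{Saddle}(F)$. At a saddle point $q$, we have $G_i(q)=0$ unless $i\in\mathcal Y$ and $q_i=0$, in which case $G_i(q)\ge0$.

A *perturbed trajectory* is a pair $(w,\hat w)$ of $K$-valued functions, with $w$ absolutely continuous and $\hat w$ measurable and locally bounded, such that almost everywhere
$$\dot w=[-G(\hat w)]^+_w. \tag{4}$$
It is an *$h$-execution* if each $\hat w_i(t)$ equals $w_i(s)$ for some $s\in[\max\{0,t-h\},t]$. This covers asynchronous sampling, as well as delays and losses that affect all receivers of a coordinate alike.

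An execution is *synchronous* if $\hat w(t)=w(t_k)$ on $[t_k,t_{k+1})$, where $0=t_0<t_1<\cdots$. The samples $w_k=w(t_k)$ then follow the simultaneous Arrow–Hurwicz iteration
$$w_{k+1}=\operatorname{proj}_K\big(w_k-h_kG(w_k)\big),\qquad h_k=t_{k+1}-t_k. \tag{5}$$
A *synchronous triggering law* is any rule for choosing the $h_k$. A saddle point is *stable* under a class of executions if, for each $\epsilon>0$, all executions in the class that start close enough to it stay within distance $\epsilon$.

We ask when stability and convergence are possible with inter-event times bounded away from zero, and how to achieve convergence without knowing constants of $F$. Section IV introduces the criterion. Sections V and VI prove that it is sufficient and necessary. Section VII constructs the trigger.

## IV. Linearization at one saddle point constrains the dynamics globally

For a saddle point $q$, define the Jacobian
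$$J_q=DG(q)=\begin{bmatrix}H&A^\top\\-A&B\end{bmatrix},\qquad H=\nabla_{xx}F(q)\succeq0,\quad B=-\nabla_{\lambda\lambda}F(q)\succeq0.$$
Let $\mathcal F=\{i\mid i\notin\mathcal Y\text{ or }q_i>0\}$ be the free indices and $\mathcal D=\{i\in\mathcal Y\mid q_i=G_i(q)=0\}$ the weakly active ones. *Strict complementarity* means $\mathcal D=\emptyset$. The critical cone is
$$C_q=\{\xi\mid \xi_i\ge0\text{ for }i\in\mathcal D,\ \ \xi_i=0\text{ for }i\notin\mathcal F\cup\mathcal D\}.$$
We omit the subscript $q$ when it is clear. The *linearized dynamics* is $\dot\xi\in-J\xi-\mathcal N_C(\xi)$, that is,
$$\xi\in C,\qquad \dot\xi+J\xi\in C^*,\qquad \langle\xi,\dot\xi+J\xi\rangle=0. \tag{6}$$
We call $q$ **resonant** if (6) has a nonconstant periodic solution.

We also use the adjoint conditions
$$\xi\in C,\qquad \dot\xi-J^\top\xi\in C^*. \tag{7}$$
Unlike (6), these form a system of linear inequalities. By (1), the constant solutions of (6) and (7) form the same polyhedral cone $Z$. Pick $\xi^0\in\operatorname{ri}Z$, which can be done by linear programming, and set
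$$\mathcal I=\mathcal F\cup\{i\in\mathcal D\mid\xi^0_i>0\},\qquad \mathcal O=\{i\in\mathcal D\mid\xi^0_i=(J\xi^0)_i=0\}.$$

**Lemma IV.1** *(Algebraic test for resonance):* Every solution of (7) that is periodic or a trigonometric polynomial has constant norm and solves (6). Moreover, the following are equivalent:

1. $q$ is resonant;
2. (7) has a nonconstant solution that is periodic or a trigonometric polynomial;
3. $J_{\mathcal{II}}\zeta=\sigma\zeta$ and $J_{\mathcal{OI}}\zeta=0$ for some $\zeta\ne0$ and some purely imaginary $\sigma\ne0$.

Under strict complementarity, $q$ is therefore resonant if and only if $J_{\mathcal{FF}}$ has a nonzero imaginary eigenvalue.

*Proof:* Let $\xi$ be such a solution of (7), and put $\rho=\dot\xi-J^\top\xi$. Then $\frac{d}{dt}\frac12\|\xi\|^2=\langle J\xi,\xi\rangle+\langle\rho,\xi\rangle$, and both terms are nonnegative. So $\|\xi\|$ is constant and both terms vanish. By (1), $\rho=\dot\xi+J\xi$, and (6) holds.

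(1 ⇒ 2) Along (6), $\frac{d}{dt}\frac12\|\xi\|^2=-\langle J\xi,\xi\rangle\le0$. This vanishes for a periodic solution, and (1) gives (7).

(2 ⇒ 3) The mean $\bar\xi$ of $\xi$ lies in $Z$, and the mean of $\rho$ is $J\bar\xi$. Consider the linear functions $v\mapsto v_i$ for $i\notin\mathcal I$ and $v\mapsto(Jv)_i$ for $i\in\mathcal I\cup\mathcal O$. They are nonnegative on $Z$ and vanish at $\xi^0\in\operatorname{ri}Z$, so they vanish on $Z$. The corresponding $\xi_i$ and $\rho_i$ are thus nonnegative with zero mean, and vanish. A nonzero Fourier coefficient of $\xi_{\mathcal I}$ at a nonzero frequency gives $\zeta$.

(3 ⇒ 1) Extend $\zeta$ by zero and let $\xi(t)=s\xi^0+\operatorname{Re}(\zeta e^{-\sigma t})$. This function is supported on $\mathcal I$, and $\dot\xi+J\xi$ vanishes on $\mathcal I\cup\mathcal O$. For large $s$, we have $\xi\in C$, and $\dot\xi+J\xi$ is positive on the remaining indices of $\mathcal D$. Hence (6) holds. ∎

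**Remark IV.2** *(Curvature and resonance):* The vector $\zeta$ in the test, extended by zero, satisfies $H\zeta_x=0$ and $B\zeta_\lambda=0$. The eigenvalue equation then forces both $\zeta_x$ and $\zeta_\lambda$ to be nonzero. So the local strong convexity-concavity assumed in [1], namely $H\succ0$ or $B\succ0$, implies nonresonance.

For the Lagrangian of a convex program, $B=0$. Resonance then means that
$$Hv=0,\qquad A_{\mathcal O}v=0,\qquad A_{\mathcal I}^\top A_{\mathcal I}v=\omega^2v$$
for some $v\neq0$ and $\omega\ne0$, where subscripts select constraint rows. •

We next relate (7) to the nonlinear dynamics. For a perturbed trajectory, write $e=w-\hat w$ and $\dot w=-G(\hat w)+\nu$. The vector $\nu\ge0$ is supported on $\mathcal Y$, and $\nu_iw_i=\nu_i\dot w_i=0$. The *dissipation* relative to a saddle point $q$ is
$$\begin{aligned}d_q&=\langle G(\hat w),\hat w-q\rangle+\langle\nu,q\rangle\\&=\langle G(\hat w)-G(q),\hat w-q\rangle+\langle G(q),\hat w-q\rangle+\langle\nu,q\rangle.\end{aligned} \tag{8}$$
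The first line is affine in $q$. All three terms of the second line are nonnegative. Direct differentiation gives
$$\frac{d}{dt}\frac12\|w-q\|^2=-d_q-\langle G(\hat w),e\rangle. \tag{9}$$

The following estimate is a quantitative counterpart of the linearity theorem in [12]. Its proof tests monotonicity at auxiliary points, the device behind the Fitzpatrick function [18].

**Proposition IV.3** *(Dissipation controls the linearization error):* Let $q$ be a saddle point and let $\mathcal U\subset K$ be compact. There is $c$ such that, whenever $\hat w\in\mathcal U$,
$$\operatorname{dist}(\hat w-q,C_q)^2+\operatorname{dist}\big(\dot w-J_q^\top(\hat w-q),\,C_q^*\big)^2\le c\,d_q. \tag{10}$$

*Proof:* Let $u=\hat w-q$. Since $\|\nu\|\le\|G(\hat w)\|$, we have $d_q\le\bar d$ for a constant $\bar d>0$. The vector $u$ can violate the constraints of $C$ only at indices with $G_i(q)>0$. There, (8) gives $0\le u_i\le d_q/G_i(q)$. This bounds the first term.

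Choose $s_0>0$ such that $q+s\xi\in K$ for all unit vectors $\xi\in C$ and $s\in(0,s_0]$. Using $\langle\nu,q+s\xi\rangle\ge0$ and monotonicity,
$$\begin{aligned}d_q+s\langle\dot w,\xi\rangle&=\langle G(\hat w),u-s\xi\rangle+\langle\nu,q+s\xi\rangle\\&\ge\langle G(q+s\xi),u-s\xi\rangle\ \ge\ s\langle J\xi,u\rangle-cs^2.\end{aligned}$$
The last step uses $G(q+s\xi)=G(q)+sJ\xi+O(s^2)$, $\langle G(q),u\rangle\ge0$, and $\langle G(q),\xi\rangle=0$. Hence $\operatorname{dist}(\dot w-J^\top u,C^*)\le d_q/s+cs$. Take $s=s_0\sqrt{d_q/\bar d}$, or let $s\downarrow0$ if $d_q=0$. ∎

**Remark IV.4** *(Quadratic Lyapunov function without projection):* If $p=0$ and $q$ is nonresonant, (10) gives a short convergence proof. By (1), $\ker J=\ker J^\top$, and $-J$ is Hurwitz on the orthogonal complement of this kernel. Let $P\succeq0$ vanish on the kernel and solve $JP+PJ^\top=JJ^\top$. With $u=w-q$, we have $\|Pu\|\le c\|J^\top u\|$. On any given ball around $q$, therefore,
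$$\frac{d}{dt}u^\top Pu=\|J^\top u\|^2+2\langle Pu,\dot u-J^\top u\rangle\ge\tfrac12\|J^\top u\|^2-c\,d_q.$$
For large $M$, the function $V=M\|u\|^2-u^\top Pu$ is positive definite and satisfies $\dot V\le-\frac14\|G(w)\|^2$ there. A step of (5) then lowers $V$ by at least $h_k(\frac14-Mh_k)\|G(w_k)\|^2$. Weakly active constraints defeat this argument, because (10) is only one-sided in their coordinates. •

## V. Nonresonance implies convergence under sampling

By (9), sampling adds energy through the term $\langle G(\hat w),e\rangle$. We will see that its integral is of order $h\int\|\dot w\|^2$. The task is thus to bound $\int\|\dot w\|^2$ by the dissipation.

We combine the distance to a saddle point with a measure of speed, as in [1]. We also use $F$ itself, in the manner of the mixed potential of [19]. Our measure of speed is
$$R(w)=\Big(\int_0^\infty \exp(-\tau)\,\|\Phi_\tau(w)-w\|^2\,d\tau\Big)^{1/2}.$$
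Since $\Phi_t$ is nonexpansive, $R$ is 2-Lipschitz and nonincreasing along (3). It vanishes exactly on $\operatorname{Saddle}(F)$.

Fix a box $\mathcal U\subset K$. Let $L$ be a Lipschitz constant of $G$ on a compact convex set containing all trajectories of (3) from $\mathcal U$. For $w\in\mathcal U$,
$$\|\Phi_t(w)-w\|\le c(1+t)R(w),\qquad\|\nabla_xF(w)\|\le cR(w). \tag{11}$$
Indeed, $\varphi(t)=\|\Phi_t(w)-w\|$ satisfies $|\varphi(t+\tau)-\varphi(t)|\le\varphi(\tau)$. Averaging over $\tau\in[0,1]$ gives $\varphi(t)\le2\int_0^2\varphi\le cR(w)$ for $t\le1$, and subadditivity covers $t>1$. Integrating the $x$-equation over $[0,1]$ gives $\|\nabla_xF(w)\|\le(1+L)\max_{[0,1]}\varphi$.

A perturbed trajectory is *in* $\mathcal U$ if both $w$ and $\hat w$ are. For such a trajectory on $[0,\ell]$, (2) and (11) give
$$R(w(t))\le R(w(0))+2L\int_0^t\|e\|,\qquad \int_0^\ell\|\dot x\|^2\le c_\ell\Big(R(w(0))^2+\int_0^\ell\|e\|^2\Big). \tag{12}$$
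Also, $\langle\nabla F(\hat w),\dot w\rangle=\|\dot\lambda\|^2-\|\dot x\|^2$. Writing $\Delta F=F(w(\ell))-F(w(0))$, we obtain for every $\epsilon\in(0,1)$
$$\Delta F\ge\int_0^\ell\Big((1-\epsilon)\|\dot\lambda\|^2-(1+\epsilon)\|\dot x\|^2-\frac{L^2}{4\epsilon}\|e\|^2\Big). \tag{13}$$
The choice $\epsilon=\frac12$ yields
$$\int_0^\ell\|\dot w\|^2\le2\Delta F+\int_0^\ell\big(4\|\dot x\|^2+L^2\|e\|^2\big). \tag{14}$$

**Lemma V.1** *(Progress in bounded time):* Let $w_*$ be a nonresonant saddle point. Suppose that either

- (A) $q\in\operatorname{ri}\operatorname{Saddle}(F)$ and $\mathcal U\subset K$ is any box containing $q$, or
- (B) $q=w_*$ and $\mathcal U=\{w\in K\mid\|w-w_*\|_\infty\le r\}$ with $r>0$ small enough.

Then there is an integer $\ell_0$ with the following property. For every perturbed trajectory in $\mathcal U$ on $[0,\ell_0]$, with $a=R(w(0))$, there is $\ell\in\{1,\dots,\ell_0\}$ for which at least one of the following holds:

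- (a) $\int_0^\ell(d_q+\|e\|^2)\ge a^2/\ell_0$;
- (b) $a^2-R(w(\ell))^2\ge a^2/\ell_0$;
- (c) $F(w(\ell))-F(w(0))\ge a^2/\ell_0$.

*Proof:* Suppose not. For each integer $j$, there is then a perturbed trajectory $(w^j,\hat w^j)$ on $[0,j]$ violating (a)–(c) for all $\ell\le j$, with $\ell_0=j$. In case (B) we take it in the box of radius $1/j$. Failure of (a) implies $a_j=R(w^j(0))>0$.

We pass to subsequences freely. Let $w^j(0)\to\bar w$, so that $\bar w=w_*$ in case (B). Define
$$\xi^j=\frac{w^j-w^j(0)}{a_j},\qquad\hat\xi^j=\frac{\hat w^j-w^j(0)}{a_j}.$$
Failure of (a) gives $e^j/a_j\to0$ in $L^2_{\rm loc}$ and $d_q/a_j^2\to0$ in $L^1_{\rm loc}$. We also have
$$d_{q'}/a_j^2\to0\ \text{ in }L^1_{\rm loc} \tag{15}$$
for $q'=w_*$, and for $q'=\bar w$ if $\bar w$ is a saddle point. In case (B) this is immediate. In case (A), write $q=\kappa q'+(1-\kappa)q''$ with $\kappa\in(0,1)$ and $q''$ a saddle point. Dissipation is affine and nonnegative on $\operatorname{Saddle}(F)$, so $\kappa d_{q'}\le d_q$.

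*Step 1: the limit is a helix.* By (12), (14), and the failure of (a) and (c), the $\dot\xi^j$ are bounded in $L^2_{\rm loc}$. So $\xi^j\to\xi$ locally uniformly, $\hat\xi^j\to\xi$ in $L^2_{\rm loc}$, and $\dot\xi^j\to\dot\xi$ weakly in $L^2_{\rm loc}$.

By (2), the curves $(\Phi_t(w^j(0))-w^j(0))/a_j$ have the same limit. Hence $\|\xi(t+\tau)-\xi(t)\|$ is nonincreasing in $t$. Dominated convergence, justified by (11), and the failure of (b) give
$$\int_0^\infty \exp(-\tau)\,\|\xi(\ell+\tau)-\xi(\ell)\|^2d\tau=\lim_j\frac{R(\Phi_\ell(w^j(0)))^2}{a_j^2}=1$$
for all integers $\ell\ge0$. Thus $\xi$ is nonconstant and $\|\xi(t+\tau)-\xi(t)\|$ is independent of $t$. By Lemma II.2, $\xi(t)=t\eta+\theta(t)$.

*Step 2: the case $\eta=0$.* Write the conditions (7) at $w_*$ as finitely many inequalities $\langle\alpha_l,\xi\rangle+\langle\beta_l,\dot\xi\rangle\ge0$. Let $b_j=(w^j(0)-w_*)/a_j$. By (10) and (15), the negative part of
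$$\langle\alpha_l,b_j\rangle+\langle\alpha_l,\hat\xi^j\rangle+\langle\beta_l,\dot\xi^j\rangle$$
tends to zero in $L^2_{\rm loc}$. Hence $\langle\alpha_l,b_j\rangle$ is bounded below, and we may assume it tends to $\gamma_l\in(-\infty,\infty]$. Whenever $\gamma_l$ is finite,
$$\gamma_l+\langle\alpha_l,\xi\rangle+\langle\beta_l,\dot\xi\rangle\ge0.$$

Because a matrix has closed range, there are $b_j'=b_j+o(1)$ with $\langle\alpha_l,b_j'\rangle=\gamma_l$ for all finite $\gamma_l$. For the other indices, $\langle\alpha_l,b'_j\rangle\to\infty$, while $\xi$ and $\dot\xi$ are bounded. For large $j$, the nonconstant trigonometric polynomial $b_j'+\xi$ therefore solves (7). By Lemma IV.1, this contradicts nonresonance.

*Step 3: if $\eta\ne0$, then $\eta_x=0$.* Now $\xi$ is unbounded while $\mathcal U$ is bounded. So $a_j\to0$ and $\bar w$ is a saddle point. Let $J,H,A,B$ refer to $\bar w$. Then
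$$\big(G(\hat w^j)-G(w^j(0))\big)/a_j\to J\xi\quad\text{in }L^2_{\rm loc}. \tag{16}$$
We may assume that $w_i^j(0)/a_j$ converges in $[0,\infty]$ for each $i\in\mathcal Y$. Let $\mathcal S$ be the set of $i\in\mathcal Y$ with $w^j_i/a_j\to0$ locally uniformly. For $i\in\mathcal S$, we have $\xi_i\equiv0$ and $\bar w_i=0$.

For $i\notin\mathcal S$, there is an open time interval on which $\nu^j_i=0$ for all large $j$. By (4) and (16), $\dot\xi_i+(J\xi)_i$ is constant on that interval, and hence everywhere by analyticity. Separating the term linear in $t$ gives
$$(J\eta)_i=0,\qquad\dot\theta_i+(J\theta)_i=k_i\qquad(i\notin\mathcal S) \tag{17}$$
with constants $k_i$. Since $\eta_i=0$ on $\mathcal S$, we get $\langle J\eta,\eta\rangle=0$. So $H\eta_x=0$ and $B\eta_\lambda=0$. By (17), $A\eta_x$ is supported on $\mathcal S$.

Vectors in $C^*_{\bar w}$ have zero $x$-component. Thus (10) and (15), applied at $\bar w$, give
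$$\dot x^j=H(\hat x^j-\bar x)-A^\top(\hat\lambda^j-\bar\lambda)+o(a_j)\quad\text{in }L^2_{\rm loc}.$$
Taking the inner product with $\eta_x$,
$$\langle\eta_x,\dot x^j\rangle=-\sum_{i\in\mathcal S}(A\eta_x)_i\,\hat w^j_i+o(a_j)=o(a_j).$$
Hence $\langle\eta_x,\dot\xi_x\rangle\equiv0$. Averaging in time gives $\eta_x=0$.

*Step 4: a drift in $\lambda$ increases $F$.* Let $\Sigma=\operatorname{diag}(-I_n,I_{p+m})$, so that $\Sigma J$ is symmetric. Put $k_i=0$ on $\mathcal S$, where $\theta_i\equiv0$. By (17),
$$\langle\Sigma\dot\theta,\dot\theta\rangle=\frac{d}{dt}\Big(\langle\Sigma\theta,k\rangle-\frac12\langle\Sigma J\theta,\theta\rangle\Big),$$
which is the derivative of a bounded function. Since $\eta_x=0$,
$$\int_0^\ell\big(\|\dot\xi_\lambda\|^2-\|\dot\xi_x\|^2\big)=\ell\|\eta\|^2+O(1).$$
Fix an integer $\ell$ for which this is positive.

The $x$-equation has no projection. So by (16), $\dot\xi^j_x$ is a constant plus a strongly convergent sequence in $L^2(0,\ell)$. As it converges weakly, it converges strongly. Divide (13) by $a_j^2$, take $\epsilon$ small, and use weak lower semicontinuity for the $\lambda$-term. The result is
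$$\liminf_j\,\big(F(w^j(\ell))-F(w^j(0))\big)/a_j^2>0,$$
which contradicts the failure of (c). ∎

**Proposition V.2** *(Kinetic energy estimate):* In the setting of Lemma V.1, there is $c$ such that, for every $T$, every perturbed trajectory in $\mathcal U$ on $[0,T]$ satisfies
$$\int_0^T\|\dot w\|^2\le c\Big(\|w(0)-q\|+\max_{t\le T}\|w(t)-q\|^2+\int_0^T(d_q+\|e\|^2)\Big). \tag{18}$$

*Proof:* Apply Lemma V.1 repeatedly to obtain consecutive windows $[s_k,s_{k+1}]$, with $s_0=0$, until less than $\ell_0$ time remains. Let $a_k=R(w(s_k))$. Let $\delta_k$ be the integral of $d_q+\|e\|^2$ over window $k$, and $\Delta_kF$ the increment of $F$.

By (12) and (14), $\Delta_kF\ge-c_1(a_k^2+\delta_k)$. Put $M_1=c_1\ell_0+1$. Since $a_{k+1}\le a_k+c\sqrt{\delta_k}$, Young's inequality gives
$$M_1(a_k^2-a_{k+1}^2)\ge-\frac{a_k^2}{2\ell_0}-c_2\delta_k.$$
For $M_2$ large enough, it follows that
$$\frac{a_k^2}{2\ell_0}\le\Delta_kF+M_1(a_k^2-a_{k+1}^2)+M_2\delta_k.$$
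In case (c), use the second lower bound. In case (b), use the first one and the choice of $M_1$. In case (a), use both and $a_k^2\le\ell_0\delta_k$.

Sum over $k$. The value of $R$ at the start of the final incomplete window is bounded, by (12), in terms of the preceding window, or equals $a_0$. Applying (12) on every window and then (14) on $[0,T]$ gives
$$\int_0^T\|\dot w\|^2\le c\Big(a_0^2+\max_{t\le T}F(w(t))-F(w(0))+\int_0^T(d_q+\|e\|^2)\Big).$$
Both $a_0^2$ and $F(q)-F(w(0))$ are at most $c\|w(0)-q\|$. Finally, $\langle\nabla F(q),w-q\rangle\le0$ on $K$, so $F(w)-F(q)\le c\|w-q\|^2$ on $\mathcal U$. This proves (18). ∎

**Theorem V.3** *(Convergence of asynchronous executions):* Let $w_*$ be a nonresonant saddle point. For every bounded subset of $K$, there is $h>0$ such that every $h$-execution starting in it converges to a saddle point and satisfies $\int_0^\infty\|\dot w\|^2<\infty$. Moreover, $w_*$ is stable under $h$-executions for small enough $h$. The same holds for each point of $\operatorname{ri}\operatorname{Saddle}(F)$.

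*Proof:* Take $q$ and $\mathcal U=\{w\in K\mid\|w-q\|_\infty\le r\}$ as in (A) or (B). Consider an $h$-execution, $h\le1$, with $w\in\mathcal U$ on $[0,T]$. As $\mathcal U$ is a box, $\hat w\in\mathcal U$ too. Let $E=\int_0^T\|\dot w\|^2$, and set $\dot w=0$ at negative times.

We have $|e_i(t)|\le\int_{t-h}^t|\dot w_i|$ and $|G_i(\hat w)\dot w_i|=\dot w_i^2$. For $\max\{0,t-h\}\le s\le t$, we also have $\|\hat w(t)-\hat w(s)\|\le\int_{t-2h}^t\|\dot w\|$. Therefore
$$|\langle G(\hat w(t)),e(t)\rangle|\le\int_{t-h}^t\sum_i|G_i(\hat w(t))|\,|\dot w_i(s)|\,ds\le\int_{t-h}^t\|\dot w\|^2+L\Big(\int_{t-2h}^t\|\dot w\|\Big)^2.$$
Integrating in $t$ gives
$$\int_0^T|\langle G(\hat w),e\rangle|\le h(1+4Lh)E,\qquad\int_0^T\|e\|^2\le h^2E. \tag{19}$$

Combining (9), (18), and (19) yields $E\le c(\|w(0)-q\|+hE)$. For small $h$, we conclude that
$$E\le c\|w(0)-q\|,\qquad\|w(t)-q\|^2\le\|w(0)-q\|^2+ch\|w(0)-q\| \tag{20}$$
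on $[0,T]$. If $\|w(0)-q\|\le r/2$ and $h$ is small, the last bound is below $r^2$. The execution then never leaves $\mathcal U$, and (20) holds for all $T$. This proves the stability claims. Case (A) with large $r$ gives finite energy from any bounded set.

By (9) and (19), $\|w(t)-q'\|$ converges for every saddle point $q'$. Let $w(t_j)\to\bar w$ with $t_j\to\infty$. Since $\dot w,e\in L^2$, (2) shows that $\Phi_t(\bar w)=\bar w$ for all $t$. So $\bar w$ is a saddle point, and taking $q'=\bar w$ proves convergence. ∎

In particular, (5) converges for a small constant stepsize, with $\sum_k\|w_{k+1}-w_k\|^2<\infty$. The smallest residual $\|w_{j+1}-w_j\|$, $j\le k$, is thus $o(k^{-1/2})$. Trajectories of (3) are $h$-executions for every $h$, so all of them converge too.

**Remark V.4** *(Dependence on the bounded set):* One value of $h$ need not serve all initial conditions. For $F=\sqrt{1+x^2}+xz$, the origin is nonresonant. However, $\langle G(w),w\rangle\le\|w\|$ and $\|G(w)\|\ge\|w\|-1$, so every constant stepsize diverges from far enough away. Section VII removes this restriction by adaptation. •

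## VI. Resonance rules out a minimum inter-event time

We now show that no choice of small stepsizes bounded away from zero can stabilize a resonant saddle point.

**Theorem VI.1** *(Instability of resonant saddle points):* Let $w_*$ be resonant. There are $\bar h>0$ and initial conditions arbitrarily close to $w_*$ with the following property. For every $\mu\in(0,\bar h]$ and all stepsizes $h_k\in[\mu,\bar h]$, some iterate of (5) satisfies $\|w_k-w_*\|>\mu^2$.

*Proof:* Translate $w_*$ to the origin and put $g=G-G(0)$. Consider an execution starting in $C$. While it stays near the origin, the coordinates with $G_i(0)>0$ remain zero and those in $\mathcal F$ are not projected. Hence
$$\dot w\in-g(\hat w)-\mathcal N_C(w),\qquad w_{k+1}=\operatorname{proj}_C(w_k-h_kg(w_k)).$$

*Step 1: undamped solutions.* This step follows the classical description of limit sets of nonexpansive flows [20], [12]. Let $\Phi^0_t$ be the flow of (6). The trigonometric polynomials solving (7) form a shift-invariant convex cone. Let $\Omega$ be the set of their initial values.

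By Lemma IV.1, these functions solve (6) and have constant norm. Their sums do too, so their mutual inner products are constant. The shifts therefore act as a continuous orthogonal group $\exp(tW)$ on $\operatorname{span}\Omega$. Extend the skew-symmetric matrix $W$ by zero. Then $\Omega$ is a closed convex cone invariant under $\exp(tW)$, and
$$W\xi-J^\top\xi\in C^*\qquad(\xi\in\Omega). \tag{21}$$
Resonance gives $W\neq0$, by the sinusoid constructed in Lemma IV.1.

For $w\in C$, both $\|\Phi^0_t(w)\|$ and $\|\Phi^0_{t+\tau}(w)-\Phi^0_t(w)\|$ are nonincreasing in $t$. So each limit point of $\Phi^0_t(w)$ generates a helix of constant norm, and lies in $\Omega$ by Lemma II.2 and (1). The distance from $\exp(-tW)\Phi^0_t(w)$ to each point of $\Omega$ is also nonincreasing. Hence
$$\pi(w)=\lim_{t\to\infty}\exp(-tW)\Phi^0_t(w)\in\Omega$$
exists, uniformly on bounded sets by equicontinuity. The map $\pi$ is nonexpansive, positively homogeneous, and the identity on $\Omega$. We measure oscillation by $\phi(w)=\|W\pi(w)\|$.

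*Step 2: a comparison system.* Let $Q=W^\top W$ and consider
$$\gamma'\in\tfrac12Q\gamma-\mathcal N_\Omega(\gamma). \tag{22}$$
Almost everywhere, $\gamma'-\frac12Q\gamma$ lies in $\Omega^*$ and is orthogonal to $\gamma'$. So $\psi=\|W\gamma\|$ satisfies $\psi\psi'=2\|\gamma'\|^2$.

Averaging the orbit of a relative interior point gives $\eta\in\operatorname{ri}\Omega$ with $W\eta=0$. For a fixed $b>0$, we have $\eta+bQ\gamma/\|Q\gamma\|\in\Omega$ whenever $Q\gamma\neq0$. Pairing this vector with $\gamma'-\frac12Q\gamma$ gives $(\|\eta\|+b)\|\gamma'\|\ge\frac b2\|Q\gamma\|$. Thus $\|\gamma'\|\ge\kappa\psi$ for some $\kappa>0$. Decrease $\kappa$ so that $\|W\xi\|\ge\kappa\|\xi\|$ for some nonzero $\xi\in\Omega$.

If $\psi(0)>0$, we obtain $\psi'\ge2\kappa\|\gamma'\|\ge2\kappa^2\psi$. Define $s_*$ by $\exp(2\kappa^2s_*)=4$. If also $\psi(0)\ge\kappa\|\gamma(0)\|$, then
$$\psi(s_*)\ge4\psi(0),\qquad\kappa\|\gamma(s_*)\|\le\psi(0)+\tfrac12\psi(s_*)\le\tfrac34\psi(s_*). \tag{23}$$

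*Step 3: reduction to a doubling claim.* Put $s_k=\sum_{j<k}h_j^2$, and let $k_*$ be the first index with $s_k\ge s_*$. We claim that the following holds for small enough $\bar h$. If $w_0\in C$, $0<\|w_0\|\le\mu^2$, and $\phi(w_0)\ge\kappa\|w_0\|$, then $w_{k_*}\in C$ and
$$\phi(w_{k_*})\ge2\phi(w_0),\qquad\phi(w_{k_*})\ge\kappa\|w_{k_*}\|. \tag{24}$$
The theorem follows. Start at a small positive multiple of the vector $\xi$ chosen in Step 2. If all iterates had norm at most $\mu^2$, then $\phi$ would double indefinitely, which is impossible.

*Step 4: proof of the claim.* Suppose there are counterexamples with $\bar h\to0$. Below, $o(1)$ refers to this sequence and is uniform in $k\le k_*$. Rescale by $u=w/\|w_0\|$ and $\tilde g(u)=g(\|w_0\|u)/\|w_0\|$.

Let $v_k$ be the right derivative of $u$ at $t_k$. Then $u_{k+1}=\operatorname{proj}_C(u_k+h_kv_k)$ and $\langle u_k,v_k\rangle=-\langle u_k,\tilde g(u_k)\rangle\le0$. So
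$$\|u_{k+1}\|^2\le\|u_k\|^2+h_k^2\|v_k\|^2. \tag{25}$$
As $\|v_k\|\le c\|u_k\|$, the $u_k$ are uniformly bounded for $k\le k_*$. Thus $w$ stays near the origin and in $C$, and $\tilde g(u_k)=Ju_k+O(h_k^2)$.

By (2), $u$ is within $o(1)$ of a solution of (6) on every time interval of fixed length. By Step 1, we can choose sampling times $\tau\to\infty$ so slowly that $\tau\bar h\to0$ and
$$\exp(-\tau W)u(\tau)=\pi(u_0)+o(1),\qquad\operatorname{dist}(u(t),\Omega)=o(1)\ \text{ for }t\ge\tau-1. \tag{26}$$

We next show that $\|v_k\|\le\|Wu_k\|+o(1)$ for $t_k\ge\tau$. Fix $\epsilon\in(0,1)$. On $[t_k-\epsilon,t_k]$, the vector $\tilde g(\hat u)$ stays within $c\epsilon$ of $\tilde g(u_k)$. If $|v_{k,i}|>c\epsilon$, coordinate $i$ is not projected anywhere on this interval. This is clear if $i\in\mathcal F$ or $v_{k,i}>0$. Otherwise, $u_i$ is nonincreasing on the interval and positive at its end. In all cases,
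$$|v_{k,i}|\le|u_i(t_k)-u_i(t_k-\epsilon)|/\epsilon+c\epsilon.$$
By (26) and (2), $u(t_k-\epsilon)=\exp(-\epsilon W)u_k+o(1)$. Letting first $\bar h\to0$ and then $\epsilon\to0$ gives the bound on $v_k$.

For $\xi$ in a bounded subset of $\Omega$, the inclusion $\operatorname{proj}_C(v)-v\in C^*$ and (21) give
$$\langle\xi,u_{k+1}\rangle\ge\langle(I-h_kW)\xi,u_k\rangle-O(h_k^3).$$
Let $\gamma_k=\exp(-t_kW)u_k$. Replace $\xi$ by $\exp(t_{k+1}W)\xi$ and use $(I-hW)\exp(hW)=I+\frac12h^2Q+O(h^3)$. Together with (25), this yields for $t_k\ge\tau$
$$\|\gamma_{k+1}-\xi\|^2-\|\gamma_k-\xi\|^2\le h_k^2\big(\langle Q\gamma_k,\gamma_k-\xi\rangle+o(1)\big). \tag{27}$$

Along a subsequence, let $\gamma$ solve (22) from $\gamma(0)=\lim\pi(u_0)$. Then $\|W\gamma(0)\|\ge\kappa$ and $\|\gamma(0)\|\le1$. By (26),
$$\frac{d}{ds}\|\gamma(s)-\gamma_{k+1}\|^2\le\langle Q\gamma(s),\gamma(s)-\gamma_{k+1}\rangle+o(1).$$
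Integrate over $[s_k,s_{k+1}]$ and add (27) with $\xi=\gamma(s_k)$. For $\delta_k=\|\gamma_k-\gamma(s_k)\|^2$ we get
$$\delta_{k+1}\le\delta_k+h_k^2\big(\|Q\|\delta_k+o(1)\big).$$
At $t_k=\tau$, we have $s_k\le\tau\bar h\to0$, so $\delta_k=o(1)$ by (26). Gronwall's inequality gives $\gamma_{k_*}\to\gamma(s_*)$. Hence $\|u_{k_*}\|\to\|\gamma(s_*)\|$ and $\phi(u_{k_*})\to\psi(s_*)$. Now (23) implies (24) for small $\bar h$, a contradiction. ∎

Theorems V.3 and VI.1 together give our main result.

**Corollary VI.2** *(Characterization of implementability):* For a saddle point $w_*$, the following are equivalent:

1. $w_*$ is nonresonant.
2. For every bounded subset of $K$, there is $h>0$ such that all $h$-executions from it converge to saddle points, and $w_*$ is stable under $h$-executions.
3. $w_*$ is stable under (5) for every small enough constant stepsize.
4. For every $h>0$, there are $\mu>0$ and a synchronous triggering law with inter-event times in $[\mu,h]$ under which $w_*$ is stable.

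Moreover, either all saddle points are resonant, or no point of $\operatorname{ri}\operatorname{Saddle}(F)$ is.

*Proof:* Theorem V.3 gives 1 ⇒ 2. The implications 2 ⇒ 3 ⇒ 4 are immediate, and Theorem VI.1 gives 4 ⇒ 1. If some saddle point is nonresonant, every relative interior point satisfies 3 by Theorem V.3, and hence satisfies 1. ∎

Under strict complementarity, the linearization also determines the exact range of stable stepsizes. Zero eigenvalues can simply be ignored.

**Theorem VI.3** *(Exact stepsize threshold):* Assume strict complementarity at the saddle point $w_*$, and let
$$h_*=\min\{2\operatorname{Re}\sigma/|\sigma|^2\mid\sigma\text{ is a nonzero eigenvalue of }J_{\mathcal{FF}}\},$$
with $\min\emptyset=\infty$. Under (5) with constant stepsize $h<h_*$, the point $w_*$ is stable and all nearby iterates converge to saddle points. If $h>h_*$, it is unstable.

*Proof:* Near $w_*$, the coordinates outside $\mathcal F$ vanish after one step, and the others are not projected. So we may restrict to $\mathcal F$ and take $w_*=0$, $G(0)=0$, and $\|G(w)-Jw\|\le c_1\|w\|^2$. If $h>h_*$, then $I-hJ$ has an eigenvalue outside the closed unit disk, and the standard linearization theorem gives instability.

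Let $h<h_*$, and let $\Pi$ be the orthogonal projection onto $\ker J=\ker J^\top$. For $\|w\|\le r$, a unit vector $\xi\in\ker J$, and $0\le s\le r$, monotonicity between $w$ and $s\xi$ gives
$$\langle G(w),w\rangle\ge s\langle G(w),\xi\rangle-2c_1rs^2.$$
Take $\xi$ along $\Pi G(w)$ and $s=\|\Pi G(w)\|/(4c_1r)\le r/4$. Then
$$\|\Pi G(w)\|^2\le8c_1r\,\langle G(w),w\rangle.$$

Suppose $\|w_k\|\le r$ for $k\le T$, and let $E=\sum_{k\le T}\|G(w_k)\|^2$. The vectors $\rho_k=(I-\Pi)G(w_k)$ satisfy $\rho_{k+1}=(I-hJ)\rho_k+O(r\|G(w_k)\|)$. Since $I-hJ$ has spectral radius below one on the range of $J$,
$$\sum_{k\le T}\|\rho_k\|^2\le c(\|w_0\|^2+r^2E).$$
Expanding the squares in (5) gives
$$\|w_{T+1}\|^2+2h\sum_{k\le T}\langle G(w_k),w_k\rangle=\|w_0\|^2+h^2E.$$
The last three displays yield $E\le c\|w_0\|^2+crE$. For small $r$, we get $E\le c\|w_0\|^2$ and $\|w_{T+1}\|\le c\|w_0\|$. If $w_0$ is small, these bounds hold for all $T$ by induction.

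This proves stability. Since the residuals are square summable, every cluster point is a saddle point and the distance to it converges. Hence the iterates converge. ∎

**Example VI.4** *(Convergent flows that cannot be sampled):* The function in [1, Example IV.4] equals $\|x\|^4+y(-x_1-1)+z(x_1-x_2)$ near the origin, which is globally asymptotically stable under (3). Here $J_{\mathcal{FF}}$ has eigenvalues $0$ and $\pm\mathrm i\sqrt2$. The proof of Theorem VI.1 is local, so no fast synchronous trigger with a minimum inter-event time preserves stability.

Weakly active constraints can change the answer. For $F=x^4+yx$, the Jacobian at the origin has eigenvalues $\pm\mathrm i$. However, $\mathcal I$ contains only the $x$-coordinate, so the origin is nonresonant. For $F=x^4+(y_1-y_2)x$, the set $\mathcal I$ contains all three coordinates and the origin is resonant. •

**Example VI.5** *(Hölder Hessians do not suffice):* Let $w=(x,z)\in\mathbb R^2$ and
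$$\Theta(w)=\min_{|a|\le1}\max_{|b|\le1}\big(|x-a|-|z-b|-ab\big).$$
This function is convex-concave, 1-Lipschitz in each variable, and equal to $-xz$ on $[-1,1]^2$. Convolve it with a smooth radial probability density supported in the disk of radius $\frac12$, and add $xz$. The result $\Psi$ is smooth and convex-concave, vanishes for $\|w\|\le\frac12$, and has bounded second and third derivatives. Define
$$F(w)=\sum_{k\ge4}\omega_kr_k^2\,\Psi(w/r_k),\qquad r_k=2^{-k!},\quad\omega_k=r_k/r_{k-1}^2=r_k^{1-2/k}.$$
Since $\sum_k\omega_kr_k^{-\alpha}<\infty$, the Hessian of $F$ is $\alpha$-Hölder for every $\alpha<1$. It vanishes at the origin, which is thus a nonresonant saddle point.

On the annulus $r_{k-1}/4\le\|w\|\le r_{k-1}/2$, the terms of index below $k$ vanish, and
$$G(w)=\Big(\sum_{j\ge k}\omega_j\Big)\big((z,-x)+\beta(w)\big),\qquad\|\beta(w)\|\le2r_k.$$
So $G\ne0$ there, and by convexity of the saddle set the origin is the only saddle point. Also $\langle G(w),w\rangle\le32r_{k-1}\|G(w)\|^2$ on the annulus. Hence any step of size above $64r_{k-1}$ taken from it increases the norm.

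Let $L$ be the global Lipschitz constant of $G$. Steps of size at most $1/(2L)$ can at most halve the norm, so they cannot jump over an annulus. Consequently, no iteration with $w_0\ne0$ and stepsizes in $[\mu,1/(2L)]$, $\mu>0$, converges. •

**Remark VI.6** *(Comparison with the literature):* For $p=0$ and invertible $J$, Theorem VI.3 is the usual spectral test [9], [10]. Our results close the gap at zero eigenvalues noted in [10]. They do not require the kernel of $J$ to be tangent to a manifold of saddle points, as in [11], and Corollary VI.2 allows weakly active constraints.

Necessity also has a form that refers only to convergence. Suppose $p=0$, $G$ is globally $L$-Lipschitz, and all saddle points are resonant. For a constant stepsize $h<1/L$, the map (5) has an invertible Jacobian everywhere, with an eigenvalue of modulus above one at each fixed point. For such maps, the initial conditions that converge to a fixed point form a null set [21]. •

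## VII. Distributed implementation without problem constants

The sampling period in Theorem V.3 depends on $F$ and on the initial conditions, and our proof does not compute it. Here we let the agents find suitable periods on their own. The design borrows the internal variable of dynamic triggering [22] and the accumulated squared signals of adaptive sampling and stepsize rules [23], [14].

Partition the coordinates into blocks $w_a$, one per agent. Agent $a$ chooses any $\tau_a>0$, broadcasts at $t^a_0=0$, and integrates its block of (4) together with
$$\dot\chi_a=\big\|[-G_a(\hat w)]^+_{w_a+\hat w_a}\big\|^2,\qquad\chi_a(0)=0. \tag{28}$$
Here $\hat w$ collects the latest broadcast values. The agent next broadcasts at the time $t=t^a_{k+1}$ when
$$(t-t^a_k)\big(1+\chi_a(t)\big)^2=\tau_a. \tag{29}$$
This rule uses only the agent's own variables and the quantity $G_a(\hat w)$ that it already needs for (4). With a single block, it is a self-triggered stepsize rule for (5).

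**Theorem VII.1** *(Global convergence with a minimum inter-event time):* For every initial condition in $K$, the execution of (4), (28), and (29) has the following properties.

1. It exists for all time, has finitely many events in each bounded interval, and satisfies $\|w(t)-q\|^2\le\|w(0)-q\|^2+\sum_a\tau_a$ for every saddle point $q$.
2. If all trajectories of (3) converge to saddle points, then so does $w$.
3. If $F$ has a nonresonant saddle point, then $w$ converges to a saddle point, and the inter-event times of each agent are nonincreasing with a positive limit.

*Proof:* Fix an agent and put $g_a=\sqrt{\dot\chi_a}$. The projection in (28) acts only where $w_i=\hat w_i=0$, and there $e_i=0$. So $\|\dot w_a\|\le g_a$ and $|\langle G_a(\hat w),e_a\rangle|\le g_a\|e_a\|$.

Between the agent's events $t_k$ and $t_{k+1}$, let $I(t)=\int_{t_k}^tg_a$. Then $\|e_a\|\le I$ and $\int_{t_k}^t|\langle G_a(\hat w),e_a\rangle|\le\frac12I(t)^2$. By the Cauchy–Schwarz inequality and (29),
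$$I(t)^2\le\tau_a\frac{\chi_a(t)-\chi_a(t_k)}{(1+\chi_a(t))^2}\le\frac{\tau_a}{1+\chi_a(t_k)}-\frac{\tau_a}{1+\chi_a(t)}.$$
Summing over events gives, on the whole interval of existence,
$$\int|\langle G_a(\hat w),e_a\rangle|\le\tau_a/2,\qquad\int\|e_a\|^2\le\tau_a^2. \tag{30}$$
Now (9) gives the bound in claim 1. Hence $\dot\chi_a\le c$, and the agent's inter-event times on $[0,T]$ are at least $\tau_a/(1+cT)^2$. Events cannot accumulate, which proves claim 1.

By (9) and (30), $\|w(t)-q\|$ converges and $d_q\in L^1$ for every saddle point $q$. Let $\bar w$ be a cluster point of $w$. Since $e\in L^2$, (2) shows that each $\Phi_t(\bar w)$ is a cluster point too. Under the hypothesis of claim 2, some saddle point is therefore a cluster point, and $w$ converges to it.

Assume now that a nonresonant saddle point exists. Theorem V.3 and claim 2 give convergence. Proposition V.2, case (A), gives $\dot w\in L^2$. By (29), it remains to show that each $\chi_a$ is bounded.

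Coordinate $i$ contributes $\dot w_i^2$ to $\dot\chi_a$, except when $i\in\mathcal Y$, $w_i(t)=0<\hat w_i(t)$, and $b=G_i(\hat w(t))>0$. In that case it contributes $b^2$. Let $\tau=\max_a\tau_a$, take such a time $t\ge3\tau$, and put $V(t)=\int_{t-3\tau}^t\|\dot w\|$. With $L$ a Lipschitz constant of $G$ on a box containing the execution, $|G_i(\hat w)-b|\le LV(t)$ on $[t-2\tau,t]$.

Suppose $b>2LV(t)$. Then $G_i(\hat w)>b/2$ on this interval, so $w_i$ is nonincreasing there. It was positive at its last broadcast, which occurred in $[t-\tau,t]$. It was therefore positive and falling at speed above $b/2$ throughout $[t-2\tau,t-\tau]$. This gives $b\le2V(t)/\tau$.

In either case $b\le cV(t)$. Since $\dot w\in L^2$ implies $V\in L^2$, each $\chi_a$ is bounded. ∎

By Remark IV.2, claim 3 covers the Lagrangian of every convex program that meets our standing assumptions and has a positive definite Hessian in $x$ at one saddle point. Compared with [1, Theorem VI.8], it allows nonlinear inequalities and redundant constraints, and needs no global curvature bounds, problem constants, or common clock. By Corollary VI.2, it attains a bounded event rate on every problem for which arbitrarily fast synchronous triggering with a minimum inter-event time can stabilize a saddle point. Its guarantee on transients is the tunable overshoot bound of claim 1, rather than Lyapunov stability.

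## VIII. Conclusions

We have shown that projected saddle-point dynamics tolerates fast sampling at a bounded rate exactly when its linearization at some saddle point has no nonconstant periodic solution. Zero eigenvalues and weakly active constraints do not invalidate this test, while Lipschitz continuity of the Hessian cannot be weakened to Hölder continuity. When the test is passed, one local triggering rule gives global convergence with a minimum inter-event time.

Three questions remain open. The first is to make the sampling period of Theorem V.3 explicit when some constraints are weakly active. The second is to allow projections in the primal variable, which Step 3 of Lemma V.1 excludes. The third is to extend Theorem VI.1 to every asynchronous schedule.

## References

[1] A. Cherukuri, E. Mallada, S. Low, and J. Cortés, "The role of convexity in saddle-point dynamics: Lyapunov function and robustness," *IEEE Trans. Automat. Control*, vol. 63, no. 8, 2018. arXiv:1608.08586.

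[2] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[3] B. T. Polyak, "Iterative methods using Lagrange multipliers for solving extremal problems with constraints of the equation type," *USSR Comput. Math. Math. Phys.*, vol. 10, no. 5, 1970.

[4] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, 2019.

[5] S. S. Du and W. Hu, "Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity," *AISTATS*, 2019.

[6] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969.

[7] P. You, Y. Liu, and E. Mallada, "A function-centric analysis of saddle flow dynamics: Stability and algorithm design," arXiv:2409.05290.

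[8] D. Richert and J. Cortés, "Distributed linear programming with event-triggered communication," *SIAM J. Control Optim.*, vol. 54, no. 3, 2016.

[9] C. Daskalakis and I. Panageas, "The limit points of (optimistic) gradient descent in min-max optimization," *NeurIPS*, 2018.

[10] G. Wang and L. Chizat, "Local convergence of gradient methods for min-max games: Partial curvature generically suffices," *NeurIPS*, 2023. arXiv:2305.17275.

[11] A. Cherukuri, B. Gharesifard, and J. Cortés, "Saddle-point dynamics: Conditions for asymptotic stability of saddle points," *SIAM J. Control Optim.*, vol. 55, no. 1, 2017.

[12] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics," Parts I and II, *IEEE Trans. Automat. Control*, vol. 66, 2021. arXiv:1707.07349 and arXiv:1707.07351.

[13] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Matecon*, vol. 12, 1976.

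[14] Y.-G. Hsieh, K. Antonakopoulos, and P. Mertikopoulos, "Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium," *COLT*, 2021.

[15] H. Ou, A. Themelis, and P. Latafat, "An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity," arXiv:2609.15936.

[16] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[17] J. von Neumann and I. J. Schoenberg, "Fourier integrals and metric geometry," *Trans. Amer. Math. Soc.*, vol. 50, 1941.

[18] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 20, 1988.

[19] R. K. Brayton and J. K. Moser, "A theory of nonlinear networks. I," *Quart. Appl. Math.*, vol. 22, 1964.

[20] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *J. Funct. Anal.*, vol. 13, 1973.

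[21] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[22] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Automat. Control*, vol. 60, no. 7, 2015.

[23] A. Ilchmann and S. Townley, "Adaptive sampling control of high-gain stabilizable systems," *IEEE Trans. Automat. Control*, vol. 44, no. 10, 1999.
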